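\documentclass[a4paper,english,aps,prl,twocolumn]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}
\begin{document}

\title{A Short Proof of the Capacity Formula for Discrete Synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synapse with finitely many states can learn only by forgetting.
Barrett and van Rossum found, partly by numerical optimization, a
formula for the largest Shannon information that such synapses can
hold. We give a short proof of this formula, at any sparseness, for
band-diagonal learning rules and more generally for all rules that
obey detailed balance. For arbitrary rules we prove it up to a factor
$2e$, and show by an example that the exact formula can then fail.
\end{abstract}
\maketitle

When synaptic weights are confined to a finite set of values, every
new memory erases part of the older ones \cite{Amit1994,Fusi2007}.
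Very plastic synapses give a strong but brief memory trace, and rigid
synapses a weak but lasting one. Barrett and van Rossum \cite{Barrett}
weighed these effects against each other by means of Shannon
information, and found two regimes. With few synapses, the information
per synapse is roughly constant. With many, it falls as the inverse
square root of their number, grows linearly with the number of synaptic
states, and is maximized by a band-diagonal learning rule. For more
than two states the optimality of this rule was a numerical finding,
and for sparse coding the capacity formula was a fit.

The closest analytical work that we know is by Lahiri and Ganguli
\cite{Lahiri}, who treat two-valued weights with many internal states.
They bound the area under the memory curve by ordering the states
through first passage times and deforming a general model into a
chain. They then obtain an envelope for the curve by optimizing over
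sums of exponentials. This envelope has the form needed for the
capacity formula. However, an area does not by itself limit modes
whose amplitudes are complex or of mixed sign.

Here we avoid both the deformation and the optimization. We write the
memory curve as the decrement of a correlation function, and bound
that function by counting the edges of a spanning tree. The capacity
then follows from the Cauchy--Schwarz inequality, and the same identity
evaluates the optimal rule. Both ingredients are known in other
settings. The first is a steady-state fluctuation--response relation
\cite{Agarwal,Seifert}. The second is the argument by which Owen and
Horowitz \cite{Owen} bound the sensitivity of kinetic schemes; see also
\cite{OCinneide}. One claim of Ref.~\cite{Barrett} we cannot prove,
because it is false: the band-diagonal rule is not always optimal among
\emph{all} transition matrices. We give a counterexample at the end.

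We use the model of Ref.~\cite{Barrett}. Each of $n$ synapses receives
an independent input at each time step. The input is high, $x=q=1-p$,
with probability $0<p\leq\frac12$, and otherwise low, $x=-p$. A synapse
has $W\geq2$ states, with weights $w_1<\dots<w_W$ placed symmetrically
about zero. High and low inputs update the state by Markov matrices
$M^+$ and $M^-$, whose columns sum to one. The mean update
$M=pM^++qM^-$ is assumed to have a unique equilibrium
$\boldsymbol{\pi}$. In upper bounds we may take all $\pi_i>0$, since
discarding transient states only lowers $W$.

For functions of the state we write
$\langle u,v\rangle=\sum_i\pi_iu_iv_i$ and
$\|u\|^2=\langle u,u\rangle$. Such functions evolve under $P=M^T$,
which increases neither $\|u\|$ nor $\max_i|u_i|$. A rule is
\emph{reversible} if it obeys detailed balance,
$M_{ij}\pi_j=M_{ji}\pi_i$, that is, if $P$ is self-adjoint. Every rule
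with transitions only between neighboring states is reversible, because
in equilibrium no net flux crosses any link. This includes every binary
synapse, and every \emph{one-step} rule, in which a high input can only
raise the state by one and a low input can only lower it by one. The
latter are the band-diagonal rules of Ref.~\cite{Barrett}.

As in the analytical part of Ref.~\cite{Barrett}, the outputs for
learned and novel patterns are modeled as Gaussians of equal variance.
A pattern of age $t$ then has signal-to-noise ratio
$\mathrm{SNR}(t)=n\,m(t)^2/pq$, where
\begin{equation}
m(t)=\frac{pq}{\|w\|}\,\boldsymbol{w}^TM^t(M^+-M^-)\boldsymbol{\pi}\,.
\label{eq:m}
\end{equation}
Unless stated otherwise we scale the weights so that $\|w\|=1$. The
pattern carries $I=1+r\log_2r+(1-r)\log_2(1-r)$ bits, with
$r=\frac12\mathrm{erfc}\sqrt{\mathrm{SNR}/8}$, and the information per
synapse is $I_{\mathrm S}=\frac1n\sum_{t\geq0}I[\mathrm{SNR}(t)]$. The
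formulas of Ref.~\cite{Barrett} concern the low and high SNR
approximations to this sum,
\begin{equation}
I_{\mathrm{lo}}=\frac{1}{4\pi n\ln2}\sum_{t\geq0}\mathrm{SNR}(t)\,,
\qquad I_{\mathrm{hi}}=\frac{t_c}{n}\,.
\end{equation}
Here $t_c$ is the age at which a pattern drops below half a bit, which
happens at $\mathrm{SNR}=s\approx6.02$. The readout expects learned
patterns to give the larger output, so we take $t_c$ to be the first
$t\geq0$ with $m(t)<\theta$, where $\theta=\sqrt{spq/n}$. We return to
the full sum $I_{\mathrm S}$ later.

With $A=(W-1)/2$, the capacity formula of Ref.~\cite{Barrett} reads
\begin{equation}
I^*=\frac{W-1}{2e\sqrt{spqn}}=\frac1n\,\frac{A}{e\theta}\,.
\label{eq:star}
\end{equation}
It was proposed for $Wf^*\ll1$, where $f^*=e\sqrt{sq/pn}$. We prove
that 1) every reversible rule has $I_{\mathrm{hi}}\leq I^*+2/n$,
2) every rule has $I_{\mathrm{hi}}\leq2eI^*$, and 3) an explicit
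one-step rule has $I_{\mathrm{hi}}=I^*[1+O(Wf^*)]$ for small $Wf^*$.
The first two statements hold for all $n$, $p$ and $W$, and the
constant in the third is absolute.

The regime of few synapses is quickly dealt with. By Eq.~(\ref{eq:m}),
$m(t)$ is the mean product of the present weight and the input of age
$t$. These inputs, divided by $\sqrt{pq}$, are orthonormal random
variables. Bessel's inequality, used in the same way for recurrent
networks in \cite{Dambre}, gives $\sum_tm(t)^2/pq\leq1$. Hence
\begin{equation}
I_{\mathrm{lo}}\leq\frac{1}{4\pi\ln2}\approx0.11
\label{eq:bessel}
\end{equation}
for every rule. Conversely, take the binary rule of
Ref.~\cite{Barrett} that potentiates with probability $1$ and depresses
with probability $2p$, acting on the two extreme states. It has
$m(t)=4pq(1-\nu)^t/(1+2q)$ with $\nu=p(1+2q)$, so that
\[
\sum_t\frac{m(t)^2}{pq}=\frac{16q}{(1+2q)^3(2-\nu)}\geq\frac{8}{27}\,.
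\]
The optimal $I_{\mathrm{lo}}$ is thus within a factor $27/8$ of the
bound (\ref{eq:bessel}) for all $n$ and $W$, and equals it for
$p=\frac12$. As $I/\mathrm{SNR}$ is bounded, $I_{\mathrm S}$ too stays
bounded when $W$ grows.

We now turn to many synapses and to Eq.~(\ref{eq:star}). The idea is to
ask how the equilibrium responds to a change in $p$, with $M^\pm$ held
fixed. Differentiating $M\boldsymbol{\pi}=\boldsymbol{\pi}$ gives
$(M^+-M^-)\boldsymbol{\pi}=(1-M)\partial_p\boldsymbol{\pi}$. Therefore
\begin{equation}
m(t)=\langle g,(1-P)P^tw\rangle\,,\qquad g_i=pq\,\partial_p\ln\pi_i\,.
\label{eq:response}
\end{equation}

To bound $g$ we use the classical tree formula $\pi_i\propto Z_i$
\cite{Freidlin}. Here $Z_i$ is the sum, over spanning trees with all
edges directed towards the root $i$, of the product of the transition
probabilities on the edges. Its proof is brief. Add to a tree rooted at
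$i$ an edge $i\to j$, or add to a tree rooted at $j$ the edge $j\to i$,
where $j\neq i$. Either construction produces, once each, the graphs
with one edge out of every state and a single cycle, which passes
through $i$ and some other state. Hence
$\sum_{j\neq i}M_{ji}Z_i=\sum_{j\neq i}M_{ij}Z_j$, which is the
equilibrium condition.

Each transition probability has the form $pa+qb$ with $a,b\geq0$, and
\[
pq\,\partial_p\ln(pa+qb)=\frac{q\,(pa)-p\,(qb)}{pa+qb}\in[-p,q]\,.
\]
A tree has $W-1$ edges, and the logarithmic derivative of a sum of
positive terms is an average of those of its terms. So all the numbers
$pq\,\partial_p\ln Z_i$ lie in one interval of length $W-1$. The $g_i$
differ from them by a common constant, and have mean
$pq\,\partial_p\sum_i\pi_i=0$. A standard deviation is at most half the
range, and so
\begin{equation}
\|g\|\leq A\,.
\label{eq:g}
\end{equation}

Both upper bounds follow. For a reversible rule, $P$ is self-adjoint
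with eigenvalues in $[-1,1]$. Equations (\ref{eq:response}) and
(\ref{eq:g}) and the Cauchy--Schwarz inequality give, for $t\geq1$,
\begin{equation}
m(t)+m(t+1)\leq A\max_{|\lambda|\leq1}(1-\lambda^2)|\lambda|^t
\leq\frac{2A}{et}\,,
\label{eq:envelope}
\end{equation}
where we used $v(1-v)^{t/2}\leq ve^{-vt/2}\leq2/(et)$. If $t_c>2$, the
left side is at least $2\theta$ at $t=t_c-2$. Thus
$t_c\leq A/(e\theta)+2$, which is statement 1. For an arbitrary rule
and any integer $T\leq t_c$, Eq.~(\ref{eq:response}) telescopes to
\begin{equation}
\theta T\leq\sum_{t<T}m(t)=\langle g,w-P^Tw\rangle\leq2A\,,
\end{equation}
where $P^T$ is the $T$th power of $P$. This is statement 2.

Next we construct the optimal rule. Let a high input raise the state by
one with probability $1$, and let a low input lower it by one with
probability $p/q$. In the two end states, suppress the outward move and
multiply the probability of the inward move by a small factor $f$.
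Under $M$ an interior state then steps each way with probability $p$,
and an end state is left with probability $pf$. Hence
$\boldsymbol{\pi}\propto(1,f,\dots,f,1)^T$, the interior has total
probability at most $Wf$, and $w_W=-w_1=1+O(Wf)$.

At fixed $M^\pm$ the ratio $\pi_{i+1}/\pi_i$ is proportional to $p/q$,
so $g_{i+1}-g_i=1$. Having zero mean, $g$ runs linearly from $-A$ to
$A$. It follows that $(1-P)g$ vanishes in the interior and equals
$\gamma g$ at the ends, where $\gamma=pf/A\leq f$. Put
$C(t)=\langle g,P^tw\rangle$. Since $P$ is self-adjoint,
Eq.~(\ref{eq:response}) becomes
\[
m(t)=C(t)-C(t+1)=\gamma\,[C(t)-E(t)]\,,
\]
where $E(t)$ is the contribution of the interior states to $C(t)$. We
have $|E(t)|\leq AWfw_W$ and $C(0)=A[1+O(Wf)]$. Iterating
$C(t+1)=(1-\gamma)C(t)+\gamma E(t)$, and using
$\gamma\sum_k(1-\gamma)^k\leq1$, we obtain uniformly in $t$
\begin{equation}
m(t)=pf\left[(1-\gamma)^t+O(Wf)\right]\,.
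\label{eq:sticky}
\end{equation}
For $f=f^*$ the prefactor is $e\theta$. Thus $\gamma t_c=1+O(Wf^*)$
with $1/\gamma=A/(e\theta)$, which is statement 3. As
$2/n=2\gamma I^*$, we conclude that
\begin{equation}
\sup_{\mathrm{reversible}}I_{\mathrm{hi}}
=\frac{W-1}{2e\sqrt{spqn}}\,\left[1+O(Wf^*)\right]\,.
\label{eq:main}
\end{equation}

This completes the proof of the capacity formula, over the whole range
of validity proposed for it. For $W=2$ and for $p=\frac12$ the rule is
exactly that of Ref.~\cite{Barrett}. For sparse coding with more
states, where no simple optimal matrix was found there, it is enough to
scale all depression probabilities by $p/q$.

It is natural to ask whether the result depends on the replacement of
$I_{\mathrm S}$ by $t_c/n$. Only the numerical constants do. Let $G(y)$
be the information at $\mathrm{SNR}=y^2$. This function is increasing,
bounded, Lipschitz, and $O(y^2)$ at zero. Define
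\[
H(a)=\int_0^aG(y)\frac{dy}{y}\,,\qquad\kappa=\max_{a>0}\frac{H(a)}{a}\,.
\]
Fix $W$, $p$ and a small $\eta>0$, and consider the reversible rules
with no eigenvalue below $-1+\eta$. For small enough $\eta$ these
include all one-step rules. Indeed, the one-step matrices form a
compact set, and none has eigenvalue $-1$, since the top state of any
closed class stays put with probability at least $p$. We claim that
over these rules, as $n\to\infty$,
\begin{equation}
\sup I_{\mathrm S}=[\kappa+o(1)]\,\frac{W-1}{2\sqrt{pqn}}\,.
\label{eq:full}
\end{equation}

Expanding Eq.~(\ref{eq:response}) in orthonormal eigenvectors gives
$m(t)=\sum_kc_k(1-\lambda_k)\lambda_k^t$ with $\sum_k|c_k|\leq A$. The
terms with $\lambda_k\leq0$ total at most $2A(1-\eta)^t$ in modulus,
and so change $nI_{\mathrm S}$ by $O(\ln n)$. The contribution of the
others to $\sqrt{\mathrm{SNR}}$ is at most
\[
z(t)=\sqrt{n/pq}\sum_{0<\lambda_k<1}|c_k|(1-\lambda_k)\lambda_k^t\,,
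\]
which we may suppose nonzero. As a function of real $t$ it is
decreasing, with $\int_0^\infty z\,dt\leq A\sqrt{n/pq}$. It is also
log-convex, being a positive sum of exponentials, so the bounded
function $\tau=-z/z'$ is nondecreasing. Now $D=\kappa z-H(z)$ is
nonnegative and tends to zero, and $\kappa z-G(z)=-\tau D'$.
Integration by parts yields
\[
\int_0^\infty[\kappa z-G(z)]\,dt
=\tau(0)D(0)+\int_0^\infty\tau'D\,dt\geq0\,.
\]
Hence $\sum_tG(z(t))\leq1+\kappa A\sqrt{n/pq}$, which is the upper
bound in Eq.~(\ref{eq:full}). For the lower bound, let $a$ maximize
$H(a)/a$ and take $f=a\sqrt{q/pn}$ in Eq.~(\ref{eq:sticky}). Fatou's
lemma gives
$\liminf\gamma nI_{\mathrm S}\geq\int_0^\infty G(ae^{-v})\,dv=H(a)$,
and $1/\gamma=A\sqrt{n/pq}/a$, as required.

Finally we show that detailed balance cannot be dropped from
Eq.~(\ref{eq:main}). We replace each end state by a one-way delay line
of $L$ states, which makes the memory curve flatter than an
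exponential. Take $p=\frac12$, and label the states by the integers
$|i|\leq K+L$, so that $A=K+L$. We use the unscaled weights $w_i=i$,
for which $\|w\|\leq A$. In the core $|i|\leq K$, a high input moves
the state up by one and a low input moves it down by one, except that a
move out of the core succeeds only with probability $\delta$. Outside
the core the input is ignored, and the state moves outward by one with
probability $\epsilon$ per step. A move beyond $\pm(K+L)$ is replaced
by a jump to $K$ or $-K$, with equal probability. The equilibrium is
$\alpha$ on each core state and $\beta$ on each other state, where
$\alpha\delta=2\beta\epsilon$ and $(2K+1)\alpha+2L\beta=1$.

By symmetry $u_t=P^tw$ is an odd function of $i$. Only core states
contribute to Eq.~(\ref{eq:m}), and their contributions telescope to
\begin{equation}
m(t)=\frac{\alpha}{2\|w\|}
\left[(2-\delta)u_t(K)+\delta\,u_t(K+1)\right]\,.
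\label{eq:delay}
\end{equation}
Let $S_t$ be the probability of fewer than $L$ successes in $t$ trials
of probability $\epsilon$. A synapse started at $K+1$ has weight at
least $K+1$ until it jumps back, and mean weight zero afterwards. Hence
$u_t(K+1)\geq(K+1)S_t$. With $c=\delta/(1+\delta K)$ we also have
\[
u_t(i)\geq c\,i\,(K+1)S_t\,,\qquad0\leq i\leq K\,.
\]
This holds at $t=0$ because $c(K+1)\leq1$. It passes from $t$ to $t+1$
because $u_t(0)=0$, $S_t$ is nonincreasing, a linear function is the
average of its neighboring values, and at the edge of the core
$(1-\delta)cK+\delta=c(K+1)$. Substitution in Eq.~(\ref{eq:delay})
gives
\[
m(t)\geq\alpha c\,\rho A\,S_t\,,\qquad
\rho=\frac{(K+\frac12)(K+1)}{(K+L)^2}\,.
\]

Now let $\delta=\sqrt\epsilon\to0$, so that $\beta\to1/(2L)$ and
$\alpha c\sim\epsilon/L$. Fix $\mu>0$. For all $t\leq\mu/\epsilon$ the
Poisson limit gives $S_t\geq S-o(1)$, where
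$S=e^{-\mu}\sum_{k<L}\mu^k/k!$. As $n\to\infty$ we can therefore choose
$\epsilon\sim L\theta/(\rho AS)$ such that $m(t)\geq\theta$ for all
these $t$. Then $t_c\geq\mu/\epsilon$, and
\begin{equation}
\liminf_{n\to\infty}\frac{I_{\mathrm{hi}}}{I^*}
\geq\frac{e\rho\,\mu S}{L}\,.
\label{eq:counter}
\end{equation}
For $L=2$ and $\mu=1.6$ the right side is
$2.08\,e^{-0.6}\rho>1.141\rho$, and $\rho>0.878$ for $K\geq18$. Thus
Eq.~(\ref{eq:star}) is exceeded for every odd $W\geq41$. For
$\mu=L-L^{2/3}$ and $K\gg L\gg1$ the right side approaches $e$, so the
constant in statement 2 is within a factor two of the best possible.
These long delay lines also improve the full sum. The same argument
with $y^2$ in place of $s$ gives them a constant arbitrarily close to
$\max_yG(y)/y$ in Eq.~(\ref{eq:full}). This is larger than $\kappa$,
which is an average of $G(y)/y$ over an interval starting at zero.

In summary, the capacity of discrete synapses is governed by two
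elementary inequalities: 1) with few synapses, Bessel's inequality
limits the information per synapse to a constant, 2) with many
synapses, the $W-1$ edges of a spanning tree limit the response of the
equilibrium, and with it the memory lifetime. The scaling
$(W-1)/\sqrt{pqn}$ of the optimal $I_{\mathrm{hi}}$ holds with no
restriction on the learning rule. The exact formula of
Ref.~\cite{Barrett} holds under detailed balance, and is attained by a
band-diagonal rule at any sparseness. Without detailed balance it can
be exceeded. We have not determined the best constant in that case, nor
the smallest number of states at which a gain appears.

\end{document}
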